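# A SHORT PROOF OF T CONSISTENCY FOR BREAKS ESTIMATED ONE AT A TIME

Claude

*Autonomous unpublished manuscript*

When a single break is fitted by least squares to a series with several breaks in mean, the fitted date lies within $O_p(1)$ observations of a true one. A short and self-contained proof of this theorem of Bai (1997) is given. It rests on an inequality valid for any data: the averages over two stretches that meet at the best split must differ by a definite margin. Inside a regime the two averages have the same mean, so one of the stretches must be short. No expansion of the sum of squares is needed, nor any preliminary rate of convergence. The proof treats any number of breaks, allows ties between them, and uses weaker conditions on the errors. The rates for shrinking shifts and for later rounds of estimation follow.

## 1. INTRODUCTION

A convenient way to date several breaks is to fit one, split the sample there, and repeat. The model fitted at each step is misspecified, yet the estimated break fraction is consistent for a true one (Chong, 1995; Bai and Perron, 1998). The main theorem of Bai (1997) states that it converges at rate $T$, the sample size. This paper gives a simpler proof of that theorem.

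Bai's proof expands the sum of squared residuals in each regime and shows that its expectation rises linearly away from the dominating break. This yields a $\sqrt T$ rate, which is then improved by bounding an eight-term decomposition of the stochastic increments. The argument takes eight lemmas. It is written out for two breaks, and ties are handled separately.

In statistics the method is called binary segmentation. It was studied by Vostrikova (1981), Venkatraman (1992), and Fryzlewicz (2014); see also Wang, Yu, and Rinaldo (2020) for a randomized variant and Rice and Zhang (2022) for functional data. Much of that work lets the number of breaks grow, which is not attempted here. The proofs of sharp rates known to us share Bai's plan: they measure how fast the noiseless criterion deteriorates away from a break, and show that the increments of the noise cannot make up the loss.

We dispense with both steps. The best split is the point where the centered partial sums of the data touch the thinnest ellipse, with axis $[0,T]$, that encloses them. Because the ellipse is curved, the partial sums must bend at that point by a definite amount. Far from the ends of a regime, the law of large numbers forbids such a bend.

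Several earlier ideas are close to this one. Venkatraman (1992) showed that the noiseless criterion is optimized at a true break. Romano, Eckley, Fearnhead, and Rigaill (2023) and Pishchagina et al. (2023) showed that the best split lies on the convex hull of the partial sums, and Romano, Liehrmann, Fearnhead, and Rigaill (2026) express this as a comparison of segment means. Their purpose is fast computation. Lemma 1 below adds a margin to the convex hull property, and the margin is what gives the rate. We are not aware of an earlier use of it. Our one probabilistic lemma is a standard inequality of the type due to Hájek and Rényi (1955), extended to linear processes by Bai (1994). We prove it by the usual dyadic argument.

Section 2 sets out the model. Section 3 proves the theorem, namely Propositions 2 and 9 of Bai (1997), together with the rate assertion of his Proposition 3. Sections 4 and 5, which are not needed for this, obtain the rates for small shifts and for later rounds. Section 6 is a summary, and the lemmas are proved in the Appendix. Bai's results on limiting distributions and on testing, which build on the rate, are not revisited.

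## 2. THE MODEL

For a fixed $m\ge1$ and integers $0=k_0^0<k_1^0<\dots<k_{m+1}^0=T$, let

$$Y_t=\mu_i+X_t\quad\text{if } k_{i-1}^0<t\le k_i^0\qquad(i=1,\dots,m+1).\tag{1}$$

Write $\bar Y_{p,q}$ for the average of $Y_{p+1},\dots,Y_q$, and define $\bar X_{p,q}$ likewise. Let $S_T(k)$ be the sum of squared residuals when one mean is fitted up to date $k$ and another after it. The analysis of variance identity gives

$$S_T(k)=\sum_{t=1}^T(Y_t-\bar Y_{0,T})^2-TV_T(k)^2,\tag{2}$$

where

$$V_T(k)=\frac{\sqrt{k(T-k)}}{T}\,(\bar Y_{k,T}-\bar Y_{0,k}).\tag{3}$$

The estimator $\hat k$ is any minimizer of $S_T(k)$ over $1\le k\le T-1$, that is, any maximizer of $|V_T(k)|$. If there are several, our bounds hold for the worst choice. Put $\hat\tau=\hat k/T$ and $\hat V=|V_T(\hat k)|$.

**Assumption A1.** The $\epsilon_t$, $t\in\mathbb Z$, are martingale differences with $E\epsilon_t^2=\sigma^2<\infty$.

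**Assumption A2.** $X_t=\sum_{j\ge0}a_j\epsilon_{t-j}$, where $A=\sum_{j\ge0}|a_j|<\infty$.

**Assumption A3.** $\mu_i\ne\mu_{i+1}$ and $k_i^0/T\to\tau_i^0$, where $0=\tau_0^0<\tau_1^0<\dots<\tau_{m+1}^0=1$.

These are implied by the assumptions with the same labels in Bai (1997). He requires in addition bounded moments of order $2+\delta$, $\sum j|a_j|<\infty$, $\sum a_j\neq0$, and $k_i^0=[T\tau_i^0]$.

To say which break is found, let $\mu(u)=\mu_i$ on $(\tau_{i-1}^0,\tau_i^0]$ and define

$$V(\tau)=\sqrt{\tau(1-\tau)}\left(\frac1{1-\tau}\int_\tau^1\mu(u)\,du-\frac1\tau\int_0^\tau\mu(u)\,du\right),\tag{4}$$

with $V(0)=V(1)=0$. This function is continuous on $[0,1]$. Put

$$V^*=\max_{0\le i\le m+1}|V(\tau_i^0)|,\qquad I=\{i:|V(\tau_i^0)|=V^*\}.$$

If $V^*$ were zero, we would have $\int_0^{\tau_i^0}\mu=\tau_i^0\int_0^1\mu$ for every $i$, and all the $\mu_i$ would be equal. Hence $V^*>0$ and $I\subset\{1,\dots,m\}$. The breaks indexed by $I$ are called dominating.

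**Assumption A4.** The set $I$ has a single element.

Bai states this condition in terms of $U(\tau)=\lim T^{-1}ES_T([T\tau])$. By (2), and (8) below, $U(\tau)$ equals a constant minus $V(\tau)^2$. So our Assumption A4 is his Assumption A6, and his Assumption A4 is the case $m=2$, $I=\{1\}$.

## 3. CONSISTENCY AND RATE OF CONVERGENCE

Two lemmas are used. The first involves neither the model nor probability.

**LEMMA 1.** *For any real numbers $Y_1,\dots,Y_T$ and any integers $0\le p<\hat k<q\le T$,*

$$|\bar Y_{p,\hat k}-\bar Y_{\hat k,q}|\ \ge\ \frac{q-p}{T}\,\hat V.\tag{5}$$

The second says that long averages of the errors are small when one end is held fixed. For $M>0$, let $R_T(M)$ be the largest value of $|\bar X_{p,q}|$ over $0\le p<q\le T$ such that $q-p\ge M$ and at least one of $p,q$ belongs to $\{k_0^0,\dots,k_{m+1}^0\}$. An empty maximum is zero.

**LEMMA 2.** *Under Assumptions* A1 *and* A2, *with $C=128(m+2)\sigma^2A^2$,*

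$$ER_T(M)^2\le C/M\qquad\text{for all } T \text{ and all } M>0.\tag{6}$$

Lemma 2 also gives the limit of $V_T$ at any one date. By linearity $V_T=V_T^\mu+V_T^X$, the two parts being computed from the means and from the errors. Let $k$ be nonrandom with $k/T\to\tau\in[0,1]$. Then $V_T^\mu(k)\to V(\tau)$. Indeed, for $0<\tau<1$ the averages in (3) tend to those in (4), while for $\tau=0$ or $1$ they stay bounded and the weight tends to zero. Moreover,

$$|V_T^X(k)|\le\sqrt{\frac kT}\,R_T(k)+\sqrt{\frac{T-k}T}\,R_T(T-k),\tag{7}$$

and each term on the right has second moment at most $C/T$. Therefore

$$V_T(k)\to V(\tau)\quad\text{in mean square whenever } k/T\to\tau\in[0,1].\tag{8}$$

Now let $D=\min_{0\le i\le m+1}|\hat k-k_i^0|$ be the distance from $\hat k$ to the nearest end of a regime. Let $\Delta_T=\min_i(k_i^0-k_{i-1}^0)/T$, which tends to a limit $\Delta>0$ under Assumption A3.

**PROPOSITION 1.** *Under Assumptions* A1 *and* A2, *whatever the means $\mu_i$, for all $c,M>0$,*

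$$P(D\ge M,\ \hat V\ge c)\le\frac{4C}{c^2\Delta_T^2M}.$$

**Proof.** If $D\ge M$, then $\hat k$ lies between some $p=k_{i-1}^0$ and $q=k_i^0$, at distance at least $M$ from both. Apply Lemma 1 with this $p$ and $q$. The mean $\mu_i$ cancels, and we are left with

$$\Delta_T\hat V\le|\bar X_{p,\hat k}-\bar X_{\hat k,q}|\le2R_T(M).\tag{9}$$

The event in question thus implies $R_T(M)\ge c\Delta_T/2$. Markov's inequality and Lemma 2 give the bound. ■

Only finitely many dates remain in contention, and (8) decides among them. This gives the main theorem.

**PROPOSITION 2.** *Under Assumptions* A1–A3, *with $C'=16C/(V^*\Delta)^2$, for every $M>0$,*

$$\limsup_{T\to\infty}P\Big(\min_{i\in I}|\hat k-k_i^0|\ge M\Big)\le\frac{C'}M.$$

*In particular, if Assumption* A4 *holds with $I=\{i\}$, and $k_i^0=[T\tau_i^0]$, then $T(\hat\tau-\tau_i^0)=O_p(1)$.*

**Proof.** Fix $j\in I$. We have $\hat V\ge|V_T(k_j^0)|$, and the right side tends to $V^*$ in probability by (8). Proposition 1 with $c=V^*/2$ therefore gives $\limsup P(D\ge M)\le C'/M$.

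It remains to exclude $\hat k=k_i^0+l$ with $i\in\{0,\dots,m+1\}\setminus I$ and $|l|<M$. The number of such pairs $(i,l)$ does not grow with $T$. For each pair that gives a date in $[1,T-1]$,

$$P(\hat k=k_i^0+l)\le P\big(|V_T(k_i^0+l)|\ge|V_T(k_j^0)|\big)\to0,$$

because by (8) the two sides tend to $|V(\tau_i^0)|$ and $V^*$, and $|V(\tau_i^0)|<V^*$. ■

Ties between breaks need no separate treatment, and the range of $k$ need not be trimmed. Note also that Assumptions A1 and A2 entered only through (6).¹

## 4. SMALL SHIFTS

Proposition 1 holds for each $T$ and for any means, so it applies unchanged when the shifts shrink.

**Assumption B1.** The mean of regime $i$ is $v_T\mu_i$, where $v_T>0$ and $Tv_T^2/\log T\to\infty$.

This is weaker than Bai's requirement that $v_T\to0$ and $T^{1/2-\delta}v_T\to\infty$ for some $\delta>0$. We continue to define $V$, $V^*$, and $I$ from the unscaled $\mu_i$, so that his Assumption B2 reads $I=\{1\}$. The number of dates in contention may now grow, and (8) is needed in a uniform version.

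**LEMMA 3.** *Under Assumptions* A1–A3 *and* B1,

$$\max_{1\le k<T}\big|v_T^{-1}V_T(k)-V(k/T)\big|\xrightarrow{p}0.$$

The next result contains Proposition 7 of Bai (1997).

**PROPOSITION 3.** *Under Assumptions* A1–A3 *and* B1, *for every $M>0$,*

$$\limsup_{T\to\infty}P\Big(\min_{i\in I}|\hat k-k_i^0|\ge Mv_T^{-2}\Big)\le\frac{C'}M.$$

**Proof.** Take $j\in I$. By Lemma 3,

$$|V(\hat\tau)|+o_p(1)=v_T^{-1}\hat V\ge v_T^{-1}|V_T(k_j^0)|=V^*+o_p(1).\tag{10}$$

Proposition 1 with $c=v_TV^*/2$ then gives $\limsup P(D\ge Mv_T^{-2})\le C'/M$. If $i\notin I$, continuity provides a neighborhood of $\tau_i^0$ on which $\sup|V|<V^*$. By (10), $\hat\tau$ avoids this neighborhood with probability tending to one. Since $Mv_T^{-2}=o(T)$, it follows that $P(|\hat k-k_i^0|<Mv_T^{-2})\to0$. ■

## 5. LATER ROUNDS AND REPARTITION

We return to fixed shifts. After the first round, the estimator is applied to subsamples $(s,e]$ whose ends are themselves estimates. The following statement is uniform in $s$ and $e$, and so allows them to depend on the data. A break is called dominating for $(\tau_a^0,\tau_b^0]$ if it is dominating when $\mu(\cdot)$ is restricted to that interval and the interval is rescaled to $(0,1]$.

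**PROPOSITION 4.** *Let Assumptions* A1–A3 *hold, and let $0\le a$ and $a+2\le b\le m+1$. For every $L<\infty$ and $\eta>0$ there is an $M<\infty$ such that, for all large $T$, the following has probability at least $1-\eta$. For every subsample $(s,e]$ with $|s-k_a^0|\le L$ and $|e-k_b^0|\le L$, the least-squares split is within $M$ of a break $k_i^0$, $a<i<b$, that is dominating for $(\tau_a^0,\tau_b^0]$.*

**Proof.** There are at most $(2L+1)^2$ pairs of offsets $(s-k_a^0,\,e-k_b^0)$, so by a union bound we may fix one. At most $2L$ observations of the subsample lie outside $(k_a^0,k_b^0]$. Assign those on the left to regime $a+1$ and those on the right to regime $b$, and absorb the discrepancy in their means into their errors. The subsample then satisfies (1) and Assumption A3 with $b-a-1$ breaks.

An average of $n$ errors has changed by at most $B/n\le B/\sqrt n$, where $B=2L\max_{i,j}|\mu_i-\mu_j|$. Lemma 2 applies to the original errors on the subsample, so the modified errors satisfy (6) with $2C+2B^2$ in place of $C$. This is all that the proof of Proposition 2 requires of them. ■

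The sequential procedure of Bai (1997, Section 8) splits a subsample whenever it is known to contain a break not yet found. Suppose that the first $r<m$ estimates are within $O_p(1)$ of $r$ distinct breaks. Each current subsample then has its ends within $O_p(1)$ of some $k_a^0$ and $k_b^0$, and it contains a new break exactly when $b\ge a+2$. Proposition 4, applied to the finitely many such pairs $(a,b)$, puts the next estimate within $O_p(1)$ of a new break. By induction, the $m$ estimates, arranged in increasing order, satisfy

$$\hat k_i-k_i^0=O_p(1)\qquad(i=1,\dots,m).$$

Assumption A4 is not needed in any round.

Bai's repartition method estimates $k_i^0$ again from $(\hat k_{i-1},\hat k_{i+1}]$, where $\hat k_0=0$ and $\hat k_{m+1}=T$. Its $T$ consistency, which is his Proposition 6(i), is the case $a=i-1$, $b=i+1$ of Proposition 4.

## 6. SUMMARY

The best least-squares split of any sequence separates the adjacent averages by a margin proportional to the maximal value of $|V_T|$. Within the regime that contains the split, this is a statement about the errors alone, and a maximal inequality confines the split to a bounded distance from an end of that regime. Comparing finitely many dates then identifies the break. Consistency and the rate $T$ are thus obtained in one step, for any fixed number of breaks.

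## NOTES

1. Even (6) can be relaxed. Suppose only that $X_t$ is strictly stationary and ergodic with $E|X_t|<\infty$ and $EX_t=0$. By the ergodic theorem, $\bar X_{0,n}$ and $\bar X_{-n,0}$ tend to zero almost surely. Hence $R_T(1)=O_p(1)$, and $R_T(M)\to0$ in probability as $M\to\infty$, uniformly in $T$. For every $M$ the right side of (7) is at most $2R_T(M)+2\sqrt{M/T}\,R_T(1)$, so (8) holds in probability. Inequality (9) and the proof of Proposition 2 then give $\min_{i\in I}|\hat k-k_i^0|=O_p(1)$. Long memory and infinite variance are therefore allowed.

## REFERENCES

Bai, J. (1994) Least squares estimation of a shift in linear processes. *Journal of Time Series Analysis* 15, 453–472.

Bai, J. (1997) Estimating multiple breaks one at a time. *Econometric Theory* 13, 315–352.

Bai, J. & P. Perron (1998) Estimating and testing linear models with multiple structural changes. *Econometrica* 66, 47–78.

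Chong, T.T.-L. (1995) Partial parameter consistency in a misspecified structural change model. *Economics Letters* 49, 351–357.

Fryzlewicz, P. (2014) Wild binary segmentation for multiple change-point detection. *Annals of Statistics* 42, 2243–2281.

Hájek, J. & A. Rényi (1955) Generalization of an inequality of Kolmogorov. *Acta Mathematica Academiae Scientiarum Hungaricae* 6, 281–283.

Pishchagina, L., G. Romano, P. Fearnhead, V. Runge, & G. Rigaill (2023) Online Multivariate Changepoint Detection: Leveraging Links with Computational Geometry. arXiv:2311.01174.

Rice, G. & C. Zhang (2022) Consistency of binary segmentation for multiple change-point estimation with functional data. *Statistics and Probability Letters* 180, 109228.

Romano, G., I.A. Eckley, P. Fearnhead, & G. Rigaill (2023) Fast online changepoint detection via functional pruning CUSUM statistics. *Journal of Machine Learning Research* 24. arXiv:2110.08205.

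Romano, G., A. Liehrmann, P. Fearnhead, & G. Rigaill (2026) Papillon: Pruning Dynamic Programming for Univariate Changepoint Detection by Comparing Means. arXiv:2612.34762.

Venkatraman, E.S. (1992) Consistency Results in Multiple Change-Point Problems. Ph.D. thesis, Stanford University.

Vostrikova, L.J. (1981) Detecting "disorder" in multidimensional random processes. *Soviet Mathematics Doklady* 24, 55–59.

Wang, D., Y. Yu, & A. Rinaldo (2020) Univariate mean change point detection: Penalization, CUSUM and optimality. *Electronic Journal of Statistics* 14, 1917–1961.

## APPENDIX: PROOFS

**Proof of Lemma 1.** Let $Z(k)=\sum_{t=1}^k(Y_t-\bar Y_{0,T})$ and $w(x)=\sqrt{x(T-x)}$. Then $Z(0)=Z(T)=0$, and $Z(k)=-w(k)V_T(k)$ for $0<k<T$ by (3). Changing the sign of the data if necessary, we may assume $Z(\hat k)\ge0$. Thus $Z(k)\le\hat Vw(k)$ for $k=0,\dots,T$, with equality at $\hat k$. It follows that

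$$
\begin{aligned}
\bar Y_{p,\hat k}-\bar Y_{\hat k,q}
&=\frac{Z(\hat k)-Z(p)}{\hat k-p}-\frac{Z(q)-Z(\hat k)}{q-\hat k}\\
&\ge\hat V\left\{\frac{w(\hat k)-w(p)}{\hat k-p}-\frac{w(q)-w(\hat k)}{q-\hat k}\right\}.
\end{aligned}\tag{A.1}
$$

Because $w\le T/2$, we have $w''=-T^2/(4w^3)\le-2/T$ on $(0,T)$. So $w(x)+x^2/T$ is concave on $[0,T]$, and its slope over $[p,\hat k]$ is at least its slope over $[\hat k,q]$. The corresponding slopes of $x^2/T$ are $(p+\hat k)/T$ and $(\hat k+q)/T$. Hence the expression in braces is at least $(q-p)/T$. ■

**Proof of Lemma 2.** We use Doob's inequality: a square-integrable martingale $(W_n)$ satisfies $\|\max_{n\le N}|W_n|\|_2\le2\|W_N\|_2$.

Let $G(p,N)$ be the largest absolute value of a sum of consecutive $X_t$ with indices in $(p,p+N]$. Each such sum is a difference of two partial sums starting at $p+1$. The inequalities of Minkowski and Doob therefore give

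$$\|G(p,N)\|_2\le2\sum_{j\ge0}|a_j|\,\bigg\|\max_{n\le N}\Big|\sum_{t=p+1}^{p+n}\epsilon_{t-j}\Big|\bigg\|_2\le4\sigma A\sqrt N.\tag{A.2}$$

Since $R_T(M)=R_T(\lceil M\rceil)$, we may take $M$ to be an integer. Put $N_r=2^rM$. A stretch that starts or ends at $k_i^0$ and has length in $[N_r,2N_r)$ lies within $(k_i^0-2N_r,\,k_i^0+2N_r]$. Consequently,

$$ER_T(M)^2\le\sum_{i=0}^{m+1}\sum_{r\ge0}\frac{E\,G(k_i^0-2N_r,\,4N_r)^2}{N_r^2}\le(m+2)\sum_{r\ge0}\frac{64\sigma^2A^2}{2^rM}=\frac CM.\qquad■$$

**Proof of Lemma 3.** The quantity $v_T^{-1}V_T^\mu(k)$ is (3) computed from the unscaled means. As noted before (7), it tends to $V(\tau)$ along any sequence with $T\to\infty$ and $k/T\to\tau$. Because $V$ is continuous and $[0,1]$ is compact, $\max_k|v_T^{-1}V_T^\mu(k)-V(k/T)|\to0$.

For the errors, $R_T(\cdot)$ is nonincreasing, so Lemma 2 gives

$$E\max_{1\le n\le T}nR_T(n)^2\le\sum_{0\le r\le\log_2T}2^{r+1}ER_T(2^r)^2\le2C(1+\log_2T).\tag{A.3}$$

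By (7), $\max_k|V_T^X(k)|=O_p\big(\sqrt{(\log T)/T}\big)$, which is $o_p(v_T)$ under Assumption B1. ■
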